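# A Sharp Subset-Size Threshold for Preconditioned Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The *message* algorithm of Wang, Peng and Dunson runs the Lasso on subsets of the data and keeps the features chosen by a majority. Its Lasso guarantee needs the irrepresentable condition on every subset, and for correlated features the authors propose to obtain it by left preconditioning. We determine exactly how far this idea can go. For $p$ Gaussian features whose covariance has condition number at most $\kappa$, the critical subset size is
$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2p .$$
Above it, a new explicit preconditioner reduces every correlation to $O(\sqrt{\log p/p})$ while inflating the noise by a constant factor. A semidefinite program does as well without knowing the covariance. Below it, there is a covariance on which every choice of preconditioner and penalty weights made from the design fails, with probability arbitrarily close to one, for a signal of bounded sparsity. In particular, the preconditioning theorem stated for *message* is false.

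## 1 Introduction

Splitting a regression across many machines is useful only if small subsets still support feature selection. Wang, Peng and Dunson [1] show that the median of subset Lasso models is correct with exponentially high probability when each subset satisfies the irrepresentable condition [2]. This condition can fail even for well-conditioned covariances. Theorem 6 in their Appendix B asserts that multiplying the data on the left by $(XX^T)^{-1/2}$ restores it. For bounded sparsity and condition number, subsets of size polylogarithmic in $p$ would then suffice. We ask what the best possible left multiplier can achieve.

The multiplier $(XX^T)^{-1/2}$ is the Puffer transformation of Jia and Rohe [3]. With at least $p$ observations their transformation makes the columns orthogonal. With fewer, they obtain the irrepresentable condition when the row space is uniformly distributed, as for independent features or a covariance with uniformly random eigenvectors. Wang and Leng [4] use the same transformation for screening, and Nouraie and Muller [5] compare it with other decorrelating transforms. Sasmal et al. [6] minimize coherence over left multipliers by semidefinite programming. The lower bounds of Kelner et al. [7] concern a different operation, a change of basis for the coefficients. To our knowledge, none of this work determines when a successful left preconditioner exists.

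We find this threshold with its exact constant. The same ratio of traces governs both the construction and the obstruction. Our tools include Gordon's escape theorem [8], leave-one-out resolvent calculations [9], determinant-weighted subset sampling [10], and the idea of reducing correlations by conditioning [11]. Lemma 3 is a block analogue of the Wasserstein outer bounds of Montanari and Zhou [12] for projections of Gaussian point clouds.

Section 2 sets up the problem, Section 3 states the results, and Section 4 evaluates the threshold in examples. Section 5 discusses their scope. The appendices contain the proofs.

## 2 Preconditioned framework

Each of $m$ machines holds $N=n/m$ observations from
$$Y=X\beta+\epsilon,\qquad X\in\mathbb R^{N\times p}.$$
Let $S$ be the support of $\beta$, with $s=|S|$ and $\sigma=\operatorname{sign}(\beta_S)$.

A left preconditioner replaces $(X,Y)$ by $(FX,FY)$, where $F$ is any matrix with $N$ columns. With $M=F^TF/N\succeq0$, the Lasso becomes
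$$\min_b\ (Y-Xb)^TM(Y-Xb)+\sum_j\lambda_j|b_j|,\qquad\lambda_j>0.\tag{1}$$
Unequal penalties cover every rescaling of the columns, including standardization after preconditioning. We say that (1) *recovers the signs* if its minimizer is unique and has the sign vector of $\beta$.

Put $G=X^TMX$, $D=\operatorname{diag}(2/\lambda_j)$ and $H=DGD$. The irrepresentable condition with margin $\eta\ge0$ is
$$H_{SS}\text{ is invertible},\qquad\|H_{S^cS}H_{SS}^{-1}\sigma\|_\infty\le1-\eta.\tag{2}$$
For equal penalties and positive margin, this is condition A.3 of [1].

We analyze the following version of the selection stage of *message*. Here $\|\cdot\|_{\max}$ is the largest absolute entry and $C_0$ is the constant in Theorem 1.

> **Algorithm 1.**
> 1. Each machine minimizes $\|X^TMX-I\|_{\max}$ subject to $0\preceq M\preceq(C_0/p)I$.
> 2. It solves (1) with this $M$ and with all $\lambda_j=\lambda$, and reports the support.
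> 3. The center returns the set $\hat S$ of features reported by more than $m/2$ machines.

Step 1 is a semidefinite program, similar to that of [6]. It does not use the population covariance.

## 3 Theory

We work under the following conditions. The second is needed only in Corollary 1.

- **C.1 Design.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $I\preceq\Sigma\preceq\kappa I$.
- **C.2 Noise.** The errors are i.i.d., centered and independent of $X$, with $E\epsilon_1^{2k}<\infty$ for an integer $k\ge1$.

Define
$$\gamma(\Sigma)=1-\frac{(\operatorname{tr}\Sigma^{-1/2})^2}{p\operatorname{tr}\Sigma^{-1}},\qquad\gamma_\kappa=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$
We have $\gamma(\Sigma)\le\gamma_\kappa$, a form of Kantorovich's inequality. To see this, average $(1-y)(y-\kappa^{-1/2})\ge0$ over the eigenvalues $y$ of $\Sigma^{-1/2}$ and apply the AM–GM inequality.

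**Theorem 1** (Above the threshold). *For $\kappa\ge1$ and $\delta>0$ there is $C_0=C_0(\kappa,\delta)$ with the following property. Assume C.1, $p\ge C_0$ and $N\ge(\gamma(\Sigma)+\delta)p$. With probability at least $1-p^{-2}$, some matrix $M$ satisfies*
$$0\preceq M\preceq\frac{C_0}pI,\qquad\|X^TMX-I\|_{\max}\le C_0\sqrt{\frac{\log p}p}.$$

The matrix is explicit. Decrease $\delta$ if necessary so that $\delta\le(1-\gamma_\kappa)/2$, and discard rows until $N=\lceil(\gamma(\Sigma)+\delta)p\rceil$. Then take
$$M=\Big(1-\frac{1-N/p}{1-\gamma(\Sigma)}\Big)B^{-1}WB^{-1},\tag{3}$$
where
$$W=X\Sigma^{-1}X^T,\qquad B=X\Sigma^{-1/2}X^T-\frac{p-N}{\operatorname{tr}\Sigma^{-1/2}}\,W.$$
For $\Sigma=I$, this reduces to the Puffer transformation.

**Corollary 1** (Median model). *Assume C.2 and the hypotheses of Theorem 1, and let $s\le(3C_0)^{-1}\sqrt{p/\log p}$. On each subset, with probability at least $1-p^{-2}$, Algorithm 1 achieves (2) with $\eta=1/2$ for all signed supports of size $s$. There is $C_1=C_1(\kappa,\delta,k)$ such that, if*
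$$\min_{j\in S}|\beta_j|\ge\lambda\ge C_1(E\epsilon_1^{2k})^{1/(2k)}p^{1/(2k)-1/2},$$
*then $P(\hat S=S)\ge1-e^{-m/8}$.*

**Theorem 2** (Below the threshold). *Let $\kappa>1$, $0<\gamma<\gamma_\kappa$ and $0<\delta<1$. There is an integer $s=s(\kappa,\gamma,\delta)$ such that, for every large $p$, some $\Sigma$ with constant diagonal and $I\preceq\Sigma\preceq\kappa I$ has the following property whenever $N\le\gamma p$.*

*Take any rule that chooses $M\succeq0$ and $\lambda_1,\dots,\lambda_p>0$ from $X$. The rule may be randomized and may know $\Sigma$. Take any noise distribution, including zero noise, and any $\beta_0>0$. Then some fixed $\beta$ with $s$ nonzero entries, each equal to $\pm\beta_0$, satisfies*
$$P\big((2)\text{ holds with }\eta=0\big)+P\big((1)\text{ recovers the signs}\big)\le\delta.$$

Thus the critical number of subsets for securing the irrepresentable condition over C.1 is
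$$m^*=\frac np\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2.$$
With a constant factor fewer subsets, sparsity of order $\sqrt{p/\log p}$ is allowed. With a constant factor more, bounded sparsity already fails.

Theorem 6 of [1], with $m=1$, $n=\lfloor\gamma p\rfloor$ and fixed $s$, asserts that the Puffer transformation achieves (2) with probability tending to one. Theorem 2 contradicts this. Our $\Sigma$ is a multiple of a correlation matrix, so requiring unit variances does not rescue the assertion.

If the goal is to make all correlations vanish, $\gamma(\Sigma)$ is also the exact threshold for many individual covariances.

**Proposition 1** (Individual covariances). *Assume C.1 and $N\le(\gamma(\Sigma)-\delta)p$. Suppose $\Sigma^{-1/2}$ and $\Sigma^{-1}$ have constant diagonals and absolute row sums at most $\Lambda$. There is $c=c(\kappa,\delta)>0$ such that, for large $p$, with probability at least $1-e^{-cp}$, every nonzero $FX$ has two columns whose cosine is at least $c/\Lambda$ in absolute value.*

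## 4 Examples

The values below come from the formulas; no simulation is involved.

### 4.1 Worst-case covariance

| $\kappa$ | 2 | 4 | 9 | 100 |
|---|---|---|---|---|
| Critical $N/p$ | $0.0294$ | $1/9$ | $1/4$ | $0.669$ |

For $\kappa=2$ and large $p$, subsets of size $p/33$ can be decorrelated, while subsets of size $p/35$ in general cannot.

### 4.2 Autoregressive features

Let $\Sigma$ be circulant, with eigenvalues proportional to $|1-\rho e^{i\vartheta}|^{-2}$ at the Fourier frequencies, where $|\rho|<1$. The symbols of $\Sigma^{-1/2}$ and $\Sigma^{-1}$ are analytic, so their absolute row sums are bounded. Theorem 1 and Proposition 1 give the decorrelation threshold
$$1-\frac1{1+\rho^2}\Big(\frac1{2\pi}\int_0^{2\pi}|1-\rho e^{i\vartheta}|\,d\vartheta\Big)^2.$$
At $\rho=1/2$ this is about $0.095$, against $1/4$ for the worst covariance with the same condition number.

## 5 Discussion and conclusion

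Left preconditioning can remove arbitrary well-conditioned correlation with fewer observations than features, and $\gamma_\kappa$ is the exact fraction it needs. The lower bound also holds for elliptical designs, since rescaling the rows can be absorbed into $F$.

Theorem 2 concerns the irrepresentable condition and exact selection on a subset, which are the premises of the argument in [1]. It does not exclude a correct coordinatewise median formed from incorrect subset models. It also does not cover procedures that use $Y$ to choose weights or to threshold the estimate. We have not optimized the sparsity $s(\kappa,\gamma,\delta)$, which is very large in our proof.

## Appendix A: Proof of Theorem 1, Corollary 1 and Proposition 1

Write $Z=X\Sigma^{-1/2}$, a standard Gaussian matrix, and let $\mathcal E$ be its row space. For $N<p$, the matrix $V=Z^T(ZZ^T)^{-1/2}$ is a uniformly distributed orthonormal frame spanning $\mathcal E$. Both appendices use the following standard facts.

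- **F1** ([8], with Gaussian concentration). Let $q=p-N$, and let $T$ be a closed set of unit vectors whose Gaussian width $w=E\sup_{v\in T}\langle g,v\rangle$ is at most $\sqrt q-1$. Then $P(\mathcal E\cap T\ne\emptyset)\le e^{-(\sqrt q-1-w)^2/2}$.
- **F2** ([13, Chapter 5]). If $f$ is $\Lambda$-Lipschitz in Frobenius norm, then $f(V)$ differs from its mean, or from its median, by more than $r$ with probability at most $Ce^{-cpr^2/\Lambda^2}$. The constants are absolute.
- **F3** ([14]). For $N\le\ell$, the singular values of an $N\times\ell$ standard Gaussian matrix lie within $\sqrt N+r$ of $\sqrt\ell$ with probability at least $1-2e^{-r^2/2}$.
- **F4.** A $\Lambda$-Lipschitz real function, applied spectrally to symmetric matrices, is $\Lambda$-Lipschitz in Frobenius norm.

For Theorem 1, take $N$ and $\delta$ as in (3). Constants depend only on $\kappa$ and $\delta$. Work in an eigenbasis in which $A=\Sigma^{1/2}=\operatorname{diag}(a_1,\dots,a_p)$. Put $\theta=1-N/p$ and $\nu=\sqrt{\log p/p}$. Both $\theta$ and $1-\theta$ are bounded away from zero. For $\omega<\min_ia_i$, define
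$$m_r(\omega)=\frac1p\sum_i(a_i-\omega)^{-r},\qquad\phi(\omega)=\omega+\frac\theta{m_1(\omega)},\qquad x=\phi(0).$$
The harmonic mean is concave, so $\phi$ is concave. Moreover,
$$\phi'=1-\frac{\theta m_2}{m_1^2},\qquad\phi'(0)=1-\frac\theta{1-\gamma(\Sigma)}\ge\delta.\tag{4}$$
In this notation $W=ZZ^T$ and $B=Z(A-xI)Z^T$. Setting
$$R=Z^TB^{-1}Z=V\big(V^T(A-xI)V\big)^{-1}V^T,$$
we get $X^TMX=\phi'(0)AR^2A$. The results follow from two lemmas.

**Lemma 1** (Quadratic forms on the row space). *Let $J\succ0$ be fixed, $0<\eta<1$ and $q=p-N\ge16/\eta^2$. With probability at least $1-e^{-\eta^2q/32}$, every unit vector $v\in\mathcal E$ satisfies*
$$v^TJv\ge(1-\eta)\,q/\operatorname{tr}J^{-1}.$$

**Lemma 2** (Squared resolvent). *With probability $1-O(p^{-9})$, we have $V^T(A-xI)V\succeq cI$, the eigenvalues of $B$ and $W$ lie in $[cp,Cp]$, and*
$$(R^2)_{ii}=a_i^{-2}/\phi'(0)+O(\nu)\quad\text{for all }i.$$

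### Proof of Theorem 1

Let $h(y)=\max(y,c)^{-2}$ and $Q(V)=V\,h(V^T(A-xI)V)\,V^T$. On the event of Lemma 2, $Q(V)=R^2$ and $\|M\|\le C/p$.

For a diagonal sign matrix $J$, the frame $JV$ has the law of $V$, and $Q(JV)=JQ(V)J$. Hence $EQ$ is diagonal. Since $\|Q\|\le C$ everywhere, Lemma 2 gives
$$\|\phi'(0)A(EQ)A-I\|\le C\nu$$
in operator norm.

For fixed unit vectors $v,v'$, the function $v^TAQ(V)Av'$ is $C$-Lipschitz by F4. Apply F2 to the $p^2$ pairs of original coordinate vectors, with $r$ a large multiple of $\nu$. A union bound completes the proof. ∎

### Proof of Lemma 1

Let $T$ be the set of unit vectors with $v^TJv\le(1-\eta)q/\operatorname{tr}J^{-1}$. Since $\langle g,v\rangle\le\|J^{-1/2}g\|\sqrt{v^TJv}$, its width is at most $\sqrt{(1-\eta)q}\le(1-\eta/2)\sqrt q$. Thus $\sqrt q-1-w\ge\eta\sqrt q/4$, and F1 applies. ∎

### Proof of Lemma 2

**Part I: a spectral gap.** The derivative $\phi''$ is bounded on $[0,1/2]$. By (4), there is a constant $\omega_0\in(0,1/2]$ with $\phi(\omega_0)\ge x+\delta\omega_0/2$. Apply Lemma 1 to $J=A-\omega_0I$ with a small constant $\eta$. For all unit $v\in\mathcal E$, this gives
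$$v^TAv\ge\phi(\omega_0)-\eta\theta/m_1(\omega_0)\ge x+c.$$
Together with F3, this proves the spectral bounds with probability $1-e^{-cp}$.

Let $z_i$ be column $i$ of $Z$, and set
$$k_i=a_i-x,\qquad B_i=B-k_iz_iz_i^T,\qquad W_i=W-z_iz_i^T.$$
Deleting a column changes the bound in Lemma 1 by $O(1/p)$. So the same spectral bounds hold for all $B_i$ and $W_i$.

**Part II: leaving out one column.** Define
$$u=\operatorname{tr}B^{-1},\quad w=\operatorname{tr}(B^{-1}WB^{-1}),\quad u_i=z_i^TB_i^{-1}z_i,\quad w_i=z_i^TB_i^{-1}W_iB_i^{-1}z_i.$$
Then $u,w\in[c,C]$. The matrices in $u_i$ and $w_i$ are independent of $z_i$ and have norm $O(1/p)$. By Bernstein's inequality for weighted chi-squared sums, each quadratic form is within $O(\nu)$ of the trace of its matrix, except with probability $p^{-10}$. These matrices differ from those in $u$ and $w$ by matrices of rank at most three and norm $O(1/p)$. Hence, with probability $1-O(p^{-9})$,
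$$u_i=u+O(\nu),\qquad w_i=w+O(\nu)\qquad\text{for all }i.$$

The Sherman–Morrison formula gives $B^{-1}z_i=B_i^{-1}z_i/(1+k_iu_i)$. Therefore
$$R_{ii}^{-1}=k_i+u_i^{-1},\qquad(R^2)_{ii}=R_{ii}^2\,(1+w_i/u_i^2).$$
Put $\omega=x-1/u$ and $\psi=1+w/u^2\in[1,C]$. Then $R_{ii}^{-1}=a_i-\omega+O(\nu)$. Since $0<R_{ii}\le C$, we have $c\le a_i-\omega\le C$, and
$$R_{ii}=\frac1{a_i-\omega}+O(\nu),\qquad(R^2)_{ii}=\frac\psi{(a_i-\omega)^2}+O(\nu).\tag{5}$$

**Part III: identifying $\omega$ and $\psi$.** The definition of $R$ gives $\operatorname{tr}((A-xI)R)=N$ and $R(A-xI)R=R$. Thus
$$\sum_ik_iR_{ii}=N,\qquad\sum_ik_i(R^2)_{ii}=\sum_iR_{ii}.$$
Substituting (5) and $k_i=(a_i-\omega)-1/u$ yields
$$\frac{m_1(\omega)}u=\theta+O(\nu),\qquad\psi\Big(m_1(\omega)-\frac{m_2(\omega)}u\Big)=m_1(\omega)+O(\nu).$$
These equations say that
$$\phi(\omega)=\phi(0)+O(\nu),\qquad\psi\,\phi'(\omega)=1+O(\nu).$$
The second gives $\phi'(\omega)\ge c$. By (4) and concavity, $\phi'\ge c$ on the whole interval between $0$ and $\omega$. The first now forces $\omega=O(\nu)$, and so $\psi=1/\phi'(0)+O(\nu)$. Insert these values in (5). ∎

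### Proof of Corollary 1

On the event of Theorem 1, the optimizer satisfies $s\|G-I\|_{\max}\le1/3$. For every $S$ of size $s$, a Neumann series gives
$$\|G_{SS}^{-1}\|_{\infty\to\infty}\le\tfrac32,\qquad\|G_{S^cS}G_{SS}^{-1}\|_{\infty\to\infty}\le\tfrac12.$$
This proves the first claim. The rest is the usual optimality argument [2] and the majority argument of [1].

Let $g=X^TM\epsilon$. Each column $x_j$ of $X$ has $\|Mx_j\|^2\le\|M\|G_{jj}\le2C_0/p$. The Marcinkiewicz–Zygmund inequality gives $E(g_j^{2k}\mid X)\le C_k(2C_0/p)^kE\epsilon_1^{2k}$. For large $C_1$, a union bound gives $\|g\|_\infty\le\lambda/8$ with conditional probability at least $7/8$.

Set $b_{S^c}=0$ and $b_S=\beta_S+G_{SS}^{-1}(g_S-\lambda\sigma/2)$. Then $\|b-\beta\|_\infty\le15\lambda/16$, so $b$ has the right signs. The vector $g-G(b-\beta)$ equals $\lambda\sigma/2$ on $S$ and is at most $7\lambda/16<\lambda/2$ in absolute value elsewhere. Thus $b$ is the unique minimizer of (1).

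The subsets therefore succeed independently, each with probability at least $3/4$. Hoeffding's inequality gives the result. ∎

### Proof of Proposition 1

Take $\eta=\delta/4$ and
$$K=\Sigma^{-1/2}-(1-\eta)\frac{p-N}{\operatorname{tr}\Sigma^{-1/2}}\,\Sigma^{-1}.$$
Lemma 1 with $J=\Sigma^{1/2}$ gives $XKX^T\succeq0$. So $\operatorname{tr}(KG)\ge0$ for every $M\succeq0$. Each diagonal entry of $K$ equals
$$\frac{\operatorname{tr}\Sigma^{-1/2}}p\Big(1-(1-\eta)\frac{1-N/p}{1-\gamma(\Sigma)}\Big)\le-c.$$
If all cosines are at most $\mu$ in absolute value, then
$$c\operatorname{tr}G\le\mu\sum_{i\ne j}|K_{ij}|\sqrt{G_{ii}G_{jj}}\le C\mu\Lambda\operatorname{tr}G.\qquad∎$$

## Appendix B: Proof of Theorem 2

**The covariance.** Let $d$ be a large power of $16$, and put $t=d^{3/4}$. Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Set
$$\Sigma_0=\frac1d\sum_i\ell_ih_ih_i^T,$$
where independently $\ell_i=1$ with probability $1/(1+\sqrt\kappa)$ and $\ell_i=\kappa$ otherwise. This matrix has constant diagonal and eigenvalues $\ell_i$. We have
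$$\mu_1:=E\ell_i^{-1/2}=\frac2{1+\sqrt\kappa},\qquad\mu_2:=E\ell_i^{-1}=\frac1{\sqrt\kappa},\qquad\frac{\mu_1^2}{\mu_2}=1-\gamma_\kappa.$$
By Hoeffding's inequality and a union bound, we can fix the $\ell_i$ so that
$$\|\Sigma_0^{-1/2}-\mu_1I\|_{\max},\ \|\Sigma_0^{-1}-\mu_2I\|_{\max}\le2\sqrt{\log d/d}.\tag{6}$$
Let $\Sigma$ be block diagonal with $p/d$ copies of $\Sigma_0$.

We may assume that $d$ divides $p$. Otherwise, increase $\gamma$ slightly, append fewer than $d$ independent null features of the same variance, and ignore their constraints. We may also assume $N=\lfloor\gamma p\rfloor$, because a rule can ignore extra rows.

**Notation.** For $H\succeq0$ with $H_{PP}$ invertible, write
$$\alpha(H,P)=H_{\cdot P}H_{PP}^{-1},\qquad H^P=H-H_{\cdot P}H_{PP}^{-1}H_{P\cdot}.$$
These are the regression coefficients on $P$ and the residual Gram matrix.

A *unit* is a $t$-element subset of one block. Random units are always uniform. A set $S$ is *viable* for $H$ if $H_{SS}$ is invertible and, for some vector $e$,
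$$P_\sigma\big(\|H_{S^cS}H_{SS}^{-1}\sigma+e\|_\infty\le1\big)\ge\delta,$$
where $\sigma$ is uniform on $\{\pm1\}^S$.

The proof uses three lemmas. The first two give opposing bounds on the same trace. The third shows that frequent success on a union of many units makes both bounds applicable.

**Lemma 3** (Diagonal blocks of attainable matrices). *For fixed $d$ and $0<\eta<1$, there is $R_0=R_0(d,\eta)$ such that the following holds with probability $1-o(1)$. Every $Q\succeq0$ with range in $\mathcal E$ and $\operatorname{tr}Q=p$ has diagonal blocks $Q_b$ satisfying*
$$\frac1p\sum_b\operatorname{tr}Q_b^{1/2}\ge\sqrt{(1-\eta)(1-\gamma)}-\eta-R_0\frac{\|Q\|_F}p.$$

**Lemma 4** (One block). *Let $\Gamma\succeq0$ be $d\times d$, and let $D$ be positive diagonal. Suppose that for every $t$-set $U$, the matrix $\Gamma_{UU}$ is invertible and every row of $\alpha(D\Gamma D,U)$ has $\ell_1$ norm at most $3$. Then $J=\Sigma_0^{-1/2}\Gamma\Sigma_0^{-1/2}$ satisfies*
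$$\operatorname{tr}J^{1/2}\le\big(\sqrt{1-\gamma_\kappa}+r_d\big)\sqrt{d\operatorname{tr}J},$$
*where $r_d\ge0$ depends only on $d$ and $\kappa$, and $r_d\to0$ as $d\to\infty$.*

**Lemma 5** (From many units to one). *Given $d$, $\delta$ and $0<\zeta<1$, there is $L$ such that the following holds for all large $p$ and every $p\times p$ matrix $H\succeq0$. Suppose that, with probability at least $\delta$, $L$ independent random units lie in distinct blocks and have a viable union. Then there is a set $S_0$, with $H_{S_0S_0}$ invertible, such that all but a fraction $\zeta$ of the units are good for $H'=H^{S_0}$. Here $U$ is good if $H'_{UU}$ is invertible and:*

1. *every row of $\alpha(H',U)$ indexed by the block of $U$ has $\ell_1$ norm at most $3$;*
2. *every column of $\alpha(H',U)$ has at most $\zeta p$ entries exceeding $\zeta$ in absolute value.*

### Deduction of Theorem 2

**Part I: an event for the design.** Choose $\eta$ small and $d$ large so that
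$$\sqrt{(1-\eta)(1-\gamma)}-\eta>\sqrt{1-\gamma_\kappa}+r_d.\tag{7}$$
There are $c_0,c,C>0$, depending only on $\kappa$ and $\gamma$, such that with probability $1-o(1)$,
$$\|X\|\le C\sqrt p,\qquad X_IX_I^T\succeq cp\,I_N\quad\text{for all column sets with }|I|\ge(1-c_0)p.\tag{8}$$
Indeed, every principal submatrix of $\Sigma$ has eigenvalues at least $1$. So F3 bounds the failure probability for one set by $e^{-c'p}$, with $c'$ independent of all small $c_0$. There are at most $(e/c_0)^{c_0p}$ sets.

Work on the intersection of (8) and the event of Lemma 3. We claim that, for a small constant $\zeta$ and the corresponding $L$, no choice of $M$ and $D$ lets $H=DGD$ satisfy the hypothesis of Lemma 5.

Suppose some choice does. Take the resulting $S_0$ and put $G'=G^{S_0}$. Then $H'=DG'D$, and $G'=X^TM'X$ for some $M'\succeq0$. Good units exist, so $G'\ne0$. Rescale it so that $Q=\Sigma^{-1/2}G'\Sigma^{-1/2}$ has trace $p$. The range of $Q$ lies in $\mathcal E$.

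**Part II: $Q$ has small Frobenius norm.** Let $\rho_{ij}=G'_{ij}/\sqrt{G'_{ii}G'_{jj}}$, with value zero when the denominator vanishes. These are also the correlations of $H'$.

Draw independent units $U,U'$. Except with probability $2\zeta+2t^2\zeta$, both are good and each avoids the exceptional rows in property 2 of the other. In that case,
$$\big\|(H'_{UU})^{-1/2}H'_{UU'}(H'_{U'U'})^{-1/2}\big\|_F^2=\sum_{i\in U,\,j\in U'}\alpha(H',U')_{ij}\,\alpha(H',U)_{ji}\le t^2\zeta^2.$$
The left side is the sum of squared canonical correlations, so it bounds each $\rho_{ij}^2$ with $i\in U$ and $j\in U'$. A uniform element of a random unit is a uniform index. Hence
$$p^{-2}\sum_{i,j}\rho_{ij}^2\le5t^2\zeta.$$

Since $\operatorname{tr}G'\le\kappa p$, the set $I=\{i:G'_{ii}\le\kappa/c_0\}$ has at least $(1-c_0)p$ elements. By (8),
$$\|Q\|_F\le\|G'\|_F\le Cp\|M'\|_F\le C\|G'_{II}\|_F\le Cpt\sqrt\zeta.$$
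Lemma 3 now gives
$$\frac1p\sum_b\operatorname{tr}Q_b^{1/2}\ge\sqrt{(1-\eta)(1-\gamma)}-\eta-CR_0t\sqrt\zeta.\tag{9}$$

**Part III: the opposite bound.** At most a fraction $2^d\zeta$ of the blocks contain a unit that is not good. For these, use $\operatorname{tr}Q_b^{1/2}\le\sqrt{d\operatorname{tr}Q_b}$. For the others, apply Lemma 4 with $\Gamma$ the corresponding diagonal block of $G'$, so that $J=Q_b$. Cauchy–Schwarz gives
$$\frac1p\sum_b\operatorname{tr}Q_b^{1/2}\le\sqrt{1-\gamma_\kappa}+r_d+\sqrt{2^d\zeta}.$$
For small $\zeta$, this contradicts (7) and (9). The claim follows.

**Part IV: a fixed signal.** Set $s=Lt$. Draw $L$ units conditioned to lie in distinct blocks, an event of probability $1-o(1)$. Let $S$ be their union, draw uniform signs $\sigma$, and set $\beta_S=\beta_0\sigma$ and $\beta_{S^c}=0$. These draws are independent of $X$, $\epsilon$ and the rule.

Suppose (1) recovers the signs. Then $G_{SS}$ is invertible. Otherwise the objective would be locally affine along a null vector supported on $S$, contradicting uniqueness. With $g=X^TM\epsilon$, the optimality conditions give
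$$\|H_{S^cS}H_{SS}^{-1}\sigma+e\|_\infty\le1,\qquad e=D_{S^cS^c}\big(g_{S^c}-G_{S^cS}G_{SS}^{-1}g_S\big).$$
The vector $e$ does not depend on $\sigma$. Condition (2) with zero margin is the same inequality with $e=0$.

By the claim, $S$ is viable with probability at most $\delta+o(1)$. When it is not, each of the two events in the theorem has probability less than $\delta$ over $\sigma$. The sum of their probabilities, averaged over $\beta$, is thus at most $4\delta+o(1)$. Some fixed $\beta$ does no better than the average. Running the argument with $\delta/5$ proves the theorem. ∎

### Proof of Lemma 3

Take an $(\eta/2)$-net, in operator norm, of the $d\times d$ matrices $0\preceq J\preceq\eta^{-1}I$, and add $(\eta/2)I$ to its members. This gives a finite family $\mathcal A$ of positive definite matrices. Each such $J$ has some $J'\in\mathcal A$ with $J\preceq J'\preceq J+\eta I$.

For block diagonal $A$ with blocks in $\mathcal A$, put
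$$x_A=\frac{(1-\eta)(p-N)}{\operatorname{tr}A^{-1}},\qquad f_A(V)=\|(x_AI-V^TAV)_+\|_F.$$
This function is $(4/\eta)$-Lipschitz by F4. For large $p$ its median is zero, by Lemma 1. There are $|\mathcal A|^{p/d}$ choices of $A$. By F2, a large constant $R_0$ bounds all $f_A(V)$ simultaneously with probability $1-o(1)$.

Given $Q$, write $T=\sum_b\operatorname{tr}Q_b^{1/2}$. Choose block $b$ of $A$ to be the member of $\mathcal A$ associated with $J=(Q_b^{1/2}+\eta I)^{-1}$. Then
$$\operatorname{tr}(AQ)\le T+\eta p,\qquad\operatorname{tr}A^{-1}\le T+\eta p.$$
Since $Q=V\tilde QV^T$ with $\tilde Q\succeq0$ and $\|\tilde Q\|_F=\|Q\|_F$, we also have $\operatorname{tr}(AQ)\ge x_Ap-R_0\|Q\|_F$. Combining these bounds,
$$\big(T+\eta p+R_0\|Q\|_F\big)^2\ge(1-\eta)\,p\,(p-N).\qquad∎$$

### Proof of Lemma 4

Let $P$ range over sets of size $t-1$. For $j\notin P$, $U=P\cup\{j\}$ and $i\notin U$,
$$\alpha(D\Gamma D,U)_{ij}=\frac{D_{ii}}{D_{jj}}\,\frac{\Gamma^P_{ij}}{\Gamma^P_{jj}},\qquad\det\Gamma_{UU}=\Gamma^P_{jj}\det\Gamma_{PP}.$$
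The rows and columns of $\Gamma^P$ indexed by $P$ vanish. By symmetry and $y+1/y\ge2$,
$$\sum_{i\ne j}|\Gamma^P_{ij}|\le\sum_{i\ne j}\frac{D_{ii}}{D_{jj}}|\Gamma^P_{ij}|.$$
It follows that
$$\begin{aligned}\sum_P\det\Gamma_{PP}\sum_{i\ne j}|\Gamma^P_{ij}|&\le\sum_U\det\Gamma_{UU}\sum_{i\notin U}\sum_{j\in U}|\alpha(D\Gamma D,U)_{ij}|\\&\le3d\sum_U\det\Gamma_{UU}=\frac{3d}t\sum_P\det\Gamma_{PP}\operatorname{tr}\Gamma^P.\end{aligned}$$
Some $P$ therefore has $\sum_{i\ne j}|\Gamma^P_{ij}|\le3d^{1/4}\operatorname{tr}\Gamma^P$. By (6),
$$\operatorname{tr}(\Sigma_0^{-1/2}\Gamma^P)=(\mu_1+o(1))\operatorname{tr}\Gamma^P,\qquad\operatorname{tr}(\Sigma_0^{-1}\Gamma^P)=(\mu_2+o(1))\operatorname{tr}\Gamma^P,$$
where the errors are uniformly $O(d^{-1/4}\sqrt{\log d})$.

Write $J=J_1+J_2$ with $J_1=\Sigma_0^{-1/2}\Gamma^P\Sigma_0^{-1/2}$. Both parts are positive semidefinite, and $J_2$ has rank less than $t$. By Cauchy–Schwarz,
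$$(\operatorname{tr}J_1^{1/2})^2\le\operatorname{tr}\Sigma_0^{-1/2}\cdot\operatorname{tr}(\Sigma_0^{1/2}J_1)\le\Big(\frac{\mu_1^2}{\mu_2}+o(1)\Big)d\operatorname{tr}J_1,$$
and $\operatorname{tr}J_2^{1/2}\le\sqrt{t\operatorname{tr}J}=d^{-1/8}\sqrt{d\operatorname{tr}J}$. Finally, $\operatorname{tr}J^{1/2}$ is the nuclear norm of $[\,J_1^{1/2}\ \ J_2^{1/2}\,]$, so it is at most $\operatorname{tr}J_1^{1/2}+\operatorname{tr}J_2^{1/2}$. ∎

### Proof of Lemma 5

Let $h=2^t\log(1/\delta)$, and choose $K$ with $P(\operatorname{Bin}(K,\zeta)\le h)<\delta/2$. Then set
$$\xi=\min\Big\{\frac\zeta2,\frac\delta{8K^2t^2}\Big\},\qquad a=\min\Big\{\frac\zeta2,\frac1{2Kt}\Big\},\qquad\Delta=\Big(\frac{1+1/a}\delta\Big)^2.$$
We choose $L>K$ below. Call the last $K$ of the $L$ units the *tail*. Let $S_0$ be the union of the other units, and $S$ the union of all of them.

**Part I: few large coefficients.** Suppose the blocks are distinct and $S$ is viable. Write $\alpha=\alpha(H,S)$. Call $\alpha_{ij}$, for $i\notin S$, *large* if $|\alpha_{ij}|>a$.

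Erdős's theorem [15] states that a Rademacher sum with $r$ coefficients exceeding $a$ in absolute value lies in a given interval of length $2a$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. An interval of length $2$ is covered by at most $1+1/a$ such intervals. Viability therefore allows at most $\Delta$ large entries in each row.

Given the unordered collection of units, the tail is a uniform $K$-subset. Consider two events.

- **(a)** No row in the block of a tail unit has a large entry on another tail unit.
- **(b)** At most $\xi p/2$ rows have a large entry on the tail.

The first fails with conditional probability at most $d\Delta K^2/(L-1)$, by a union bound. The second fails with conditional probability at most $2\Delta K/(\xi L)$, by Markov's inequality. Choose $L$ so that these sum to at most $\delta/4$.

**Part II: few heavy units.** Call a tail unit $U$ *heavy* if some $i\notin U$ in its block has $\sum_{j\in U}|\alpha_{ij}|>2$.

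Assume (a), and fix the offset $e$ from the definition of viability and the signs on $S_0$. For a heavy unit, some sign pattern on $U$ makes the contribution of $e$, $S_0$ and $U$ to row $i$ exceed $2$ in absolute value. The other tail units contribute at most $Kta\le1/2$. That pattern therefore violates the constraint whatever their signs are.

If there are $r$ heavy units, viability thus requires $(1-2^{-t})^r\ge\delta$. Hence $r\le h$.

**Part III: removing the other tail units.** For a tail unit $U$ and $j\in U$, let $f$ be column $j$ of $\alpha(H^{S_0},U)$. Let $T(U,j)$ index its $\lceil\xi p\rceil$ largest absolute entries, with ties broken by index. Take this set to be empty if the required inverses do not exist. It depends only on $S_0$, $U$ and $j$. Consider a third event.

- **(c)** For every tail unit $U$ and $j\in U$, no other tail unit meets $T(U,j)$.

By independence, its unconditional failure probability is at most $2K^2t^2\xi\le\delta/4$ for large $p$. So with probability at least $\delta/2$, the blocks are distinct, $S$ is viable, and (a)–(c) hold. Fix the first $L-K$ units so that this event still has conditional probability at least $\delta/2$. This fixes $S_0$.

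On this event, take $U$, $j$ and $f$ as above. The vector $f$ is a combination of columns of $H$ indexed by $S$, so $f=\alpha f_S$. Also $f_j=1$, and $f$ vanishes on the rest of $S_0\cup U$. Thus
$$f_i=\alpha_{ij}+\sum_{l\in S\setminus(S_0\cup U)}\alpha_{il}f_l.\tag{10}$$
Let $\tau=\min_{i\in T(U,j)}|f_i|$. By (c), every $f_l$ in the sum has $|f_l|\le\tau$. By (b), for large $p$ the set $T(U,j)$ contains a row $i\notin S$ with no large entry on the tail. For this row, (10) gives
$$\tau\le a+Kta\,\tau,\qquad\text{so}\qquad\tau\le2a\le\zeta.$$
Since $|T(U,j)|\le\zeta p$ and $|f_i|\le\tau$ outside this set, property 2 holds.

For $i\notin U$ in the block of $U$, (a) and (10) give $|f_i-\alpha_{ij}|\le Kta\,\tau\le a$. If $U$ is not heavy, summing over $j\in U$ bounds the row norm by $2+ta\le3$. Rows indexed by $U$ have norm $1$. So property 1 holds as well.

We have shown that, with conditional probability at least $\delta/2$, at most $h$ of the $K$ tail units fail to be good. Given $S_0$, these units are independent and uniform, and whether a unit is good depends only on that unit. By the choice of $K$, the fraction of units that are not good is at most $\zeta$. ∎
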